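# Pseudoarboricity in Linear Time for Nearly Dense Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The pseudoarboricity of a simple graph with $m$ edges is $\lceil d^*\rceil$, where $d^*\le\sqrt m$ is the maximum density of a subgraph. Blumenstock computes it in $\mathcal O(m^{3/2}\sqrt{\log\log d^*})$ time, and a recent maximum flow algorithm lowers this to $m\log^{\mathcal O(1)}m$ expected time. We remove all logarithmic factors when $d^*\ge\sqrt m/2^{(\log m)^c}$ for a fixed $c<1/2$. On these graphs, a Las Vegas algorithm for the word RAM finds an optimal partition into pseudoforests and a densest subgraph in $\mathcal O(m)$ expected time. More generally, for $d^*\ge m^{0.4999}$ its expected runtime is $\mathcal O\big(m+m\log^2(m/d^{*2})(\log\log m)^7/\log m\big)$. We obtain no improvement for smaller $d^*$. The proof shows that a central path of the orientation problem is highly predictable in such graphs, and combines this with a compression of the edge set.

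## 1 Introduction

### 1.1 Preliminaries and Problem Definition

Throughout, $G=(V,E)$ is a simple graph with $n$ vertices, $m$ edges and no isolated vertices. The density of a nonempty set $A\subseteq V$ is $|E(A)|/|A|$, and $d^*$ is the largest density. A pseudoforest is a graph with at most one cycle per connected component. The pseudoarboricity $P(G)$ is the least number of pseudoforests that partition $E$.

**THEOREM 1.1.** (Picard and Queyranne [2], Frank and Gyárfás [3]) *Both $P(G)$ and the lowest maximum outdegree of an orientation of $G$ equal $\lceil d^*\rceil$.*

An optimal orientation yields an optimal partition in linear time: give the outgoing arcs of each vertex distinct colors. If edges may be oriented fractionally, the lowest maximum outdegree is $d^*$ [4]. For $y\in\mathbb R^V_{\ge0}$ with level sets $A_\theta=\{v:y_v\ge\theta\}$, we have

$$\sum_{uv\in E}\min(y_u,y_v)=\int_0^\infty|E(A_\theta)|\,d\theta\le d^*\int_0^\infty|A_\theta|\,d\theta=d^*\sum_vy_v.\tag{1.1}$$

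Our model is the word RAM with $\Theta(\log m)$-bit words, in which a random word costs one step. We write $\log$ for the binary logarithm and assume that $m$ exceeds a large constant.

### 1.2 Related Work

**Pseudoarboricity.** Gabow and Westermann [5] solve the problem by matroid methods in $\mathcal O(m\min(\sqrt{m\log n},(n\log n)^{2/3}))$ time. Blumenstock [1, Theorem 1.2] uses Kowalik's approximation scheme [6] to reach $\mathcal O(m^{3/2}\sqrt{\log\log d^*})$. He gives better bounds for several ranges of $d^*$, among them $\mathcal O(m^{3/2})$ for $d^*\in\Omega(\sqrt m)$. For the densest subgraph, Grigorescu and Taziki [7] give a linear-time approximation scheme.

**Maximum Flow.** A binary search reduces pseudoarboricity to maximum flow, so later flow algorithms supersede the bounds of [1]. They give

- $\tilde{\mathcal O}(m+n^{3/2})$ randomized time [8],
- $m^{1+o(1)}$ time [9], also deterministically [10], and
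- $m\log^{\mathcal O(1)}m$ expected time, by a result of Wice [11].

We are not aware of a published linear bound for the exact problem, even for $d^*\in\Omega(\sqrt m)$.

**Techniques.** We compress the edge set in the manner of Feder and Motwani [14] and follow a path of analytic centers in the manner of Renegar [15]. The division of variables into those that stay constant and those that scale with the path parameter is known from [16, 17]. Inequality (3.5) adapts a standard identity between two central points, which also appears in [11]. The fact that small acyclic flows use few edges comes from [18, 19].

Our guards form a stretch-three spanner similar to that of Baswana and Sen [20]. They are checked on the dyadic schedule of robust interior point methods [21]. The inner solver uses the power barrier of [9] and the cut toggling of [12, 13]. Lemma 2.2 uses the usual potential argument for stochastic load balancing [22].

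### 1.3 Contributions

Let $D\approx\log(n^2/m)+\log\log n$.

- We show that the total squared deviation of our central path from a simple prediction is $\mathcal O(D)$ per barrier term, although the path has length $\Theta(\log n)$ (Proposition 3.1).
- We monitor the edges in bundles of up to $\Theta(\log n/D)$. An average bundle is handled $\mathcal O(D(\log\log n)^7)$ times, each time in constant time (Proposition 4.1).
- We show that all optimization steps together take $o(m)$ expected time (Lemma 5.2). The path converges to $d^*$, so no outer binary search is needed.

**THEOREM 1.2.** *For a simple graph satisfying one of the bounds in Table 1, a Las Vegas algorithm computes the pseudoarboricity, an optimal partition into pseudoforests and a densest subgraph in the stated expected time.*

Table 1: New runtime bounds. Claims (I) and (II) are special cases of (III).

| Lower bound for $d^*$ | Expected runtime | Claim No. |
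|---|---|---|
| $\sqrt m\,/\,2^{\sqrt{\log m}/(\log\log m)^4}$ | $\mathcal O(m)$ | (I) |
| $\sqrt m\,/\,2^{(\log m)^c}$, fixed $\frac12\le c<1$ | $\mathcal O\big(m(\log m)^{2c-1}(\log\log m)^7\big)$ | (II) |
| $m^{0.4999}$ | $\mathcal O\Big(m+m\,\dfrac{\log^2(m/d^{*2})\,(\log\log m)^7}{\log m}\Big)$ | (III) |

Since $d^*\ge m/n$, claim (I) covers every graph with $m\ge n^2/2^{(\log n)^c}$ for a fixed $c<1/2$.

## 2 Preprocessing

### 2.1 A Nearly Optimal Orientation

**LEMMA 2.1.** ([1, Lemmas 6.2 and 6.3]) *By repeatedly deleting vertices of degree less than $d^*$, one can obtain in $\mathcal O(m)$ time a subgraph $(V',E')$ with the same maximum density and $|E'|\ge|V'|d^*/4$.*

We orient the edges of each deleted vertex away from it. From now on, $G$, $n$ and $m$ refer to the remaining graph. It satisfies $n\ge d^*$ and $n^2/m\le16m/d^{*2}$. Put

$$D:=\lceil\log(n^2/m)+\log\log n\rceil .$$

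The hypothesis of claim (III) implies $D\le(\log n)/1000$. It suffices to prove the runtime bound $\mathcal O(m+mD^2(\log\log n)^7/\log n)$.

**LEMMA 2.2.** *In $\mathcal O(m)$ expected time, one can find an orientation whose maximum outdegree is $d^*+\mathcal O(n^{2/3}\log n)$ with probability $1-o(1)$.*

The proof is in Appendix A. Fix this orientation, regard $E$ as its set of arcs, and let $\ell_v$ be the outdegree of $v$. A vector $x\in[0,1]^E$ reverses a fraction $x_e$ of each arc $e$. The resulting outdegrees are

$$\ell_v(x):=\ell_v-\sum_{e\text{ leaves }v}x_e+\sum_{e\text{ enters }v}x_e.$$

We write $X:=\sum_ex_e$, and define $X'$ and $X^*$ likewise for vectors $x'$ and $x^*$.

**LEMMA 2.3.** *Let $x,x^\circ\in[0,1]^E$ satisfy $\ell_v(x)\le d^*+\eta$ and $\ell_v(x^\circ)\le d^*$ for all $v$. Then there are a vector $x'$, coordinatewise between $x$ and $x^\circ$, and a bijection $\pi:V\to\{1,\dots,n\}$ such that $\ell_v(x')\le d^*$ for all $v$ and*

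$$\sum_{e=(u,v)}|x'_e-x_e|\,|\pi(u)-\pi(v)|\le n^2\eta.$$

*Proof.* View $x^\circ-x$ as a flow, where negative entries flow backwards. Cancel its cycles and let $\pi$ be a topological order of the remainder. Decompose the remainder into paths from vertices whose outdegree falls to vertices whose outdegree rises.

For each $v$ with $\ell_v(x)>d^*$, keep paths from $v$ of total value $\ell_v(x)-d^*$. Add the kept paths to $x$ to obtain $x'$. Every outdegree that rises stays at most its value under $x^\circ$. The kept paths have total value at most $n\eta$, and the differences of $\pi$ along each sum to less than $n$. □

Apply the lemma with $x=0$ and an optimal $x^\circ$, and call the result $x^*$. At most $nL$ arcs have $|\pi(u)-\pi(v)|\le L$. Taking $L=\sqrt{n\eta}$ gives

$$X^*\le nL+n^2\eta/L\le n^{1.84}.\tag{2.1}$$

### 2.2 Bundles and the Sample

Let $t:=\lfloor\log n/(100D)\rfloor$. Divide $V$ into $\lceil n/2^D\rceil$ groups of at most $2^D$ vertices. A *tail set* is a nonempty subset of a group with at most $t$ elements. There are at most $n\,2^{Dt}\le n^{1.01}$ tail sets, and they can serve as array indices.

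For every vertex $v$ and every group, split the in-neighbors of $v$ in that group into as few tail sets as possible. For each such tail set $T$, the arcs from $T$ to $v$ form the *bundle* $a=(T,v)$ with head $v$. Bucket sorting produces all bundles in $\mathcal O(m)$ time. Their number $M$ lies between $m/t$ and $m/t+n\lceil n/2^D\rceil$, so

$$n^{1.999}\le n^2/2^D\le M=\mathcal O(mD/\log n).\tag{2.2}$$

Let $K=\Theta(n^{0.01})$ be a power of two, and set

$$W:=K^2,\qquad\delta:=K^4,\qquad B:=n^{1.4}.$$

We put each bundle into a *sample* $S$ independently with probability $1/W$. Let $N:=|S|$.

**LEMMA 2.4.** *Fix a family of at most $2^B$ sets of bundles before $S$ is drawn. With probability $1-o(1)$, every set $A$ of the family satisfies*

$$|A|/(2W)-2B\le|A\cap S|\le2|A|/W+2B.$$

*Proof.* We have $\mathbb E\,2^{|A\cap S|}\le e^{|A|/W}$ and $\mathbb E\,2^{-|A\cap S|}\le e^{-|A|/(2W)}$. By Markov's inequality, each bound fails with probability at most $2^{-2B}$. Take a union bound. □

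We apply the lemma to a constant number of families. One of them contains only the set of all bundles and gives $N=\Theta(M/W)$. In all runtime estimates, we fix an orientation and a sample for which the conclusions of Lemmas 2.2 and 2.4 hold. Correctness will not depend on this.

## 3 A Path of Fractional Orientations

### 3.1 Definition and Basic Inequalities

For a bundle $a$, let $x_a:=\sum_{e\in a}x_e$. For $k>d^*$, we maximize

$$U(x,z):=W\sum_{a\in S}\ln x_a+\sum_v\ln z_v-\delta X$$

subject to $x\in[0,1]^E$ and $z_v=k-\ell_v(x)$. A maximizer exists. By strict concavity, the values $z_v$ and the values $x_a$ for $a\in S$ are unique.

Define the *potentials* $y_v:=1/z_v$ and their sum $Y$. We write $y^k$ when the dependence on $k$ matters. Let $p_a:=W/x_a$ for $a\in S$, and $p_a:=0$ otherwise. For any potentials, put

$$r_{(u,v)}:=\delta+y_v-y_u,\qquad s(T,v):=\delta+y_v-\max_{u\in T}y_u.$$

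The *slack* of a bundle $a=(T,v)$ is $s_a:=s(T,v)=\min_{e\in a}r_e$.

After substituting $z$, the derivative of the objective with respect to $x_e$ is $p_a-r_e$ for $e\in a$. Hence $x_e=1$ if $r_e<p_a$, and $x_e=0$ if $r_e>p_a$. For $a\in S$, it follows that

$$s_a\le p_a,\quad\text{with equality if }p_a>W.\tag{3.1}$$

These conditions also say that $(x,z)$ maximizes the Lagrangian

$$\mathcal L_k(x,z;y):=U(x,z)+\sum_vy_v\big(k-\ell_v(x)-z_v\big)$$

over $x\in[0,1]^E$ and $z>0$. For arbitrary $y>0$, let $\Phi_k(y)$ be this maximum.

Consider any $x'\in[0,1]^E$ and $k'$ with $z'_v:=k'-\ell_v(x')\ge0$. The derivative of $\mathcal L_k$ at its maximizer in the direction of $(x',z')$ is nonpositive, that is,

$$W\sum_{a\in S}\Big(\frac{x'_a}{x_a}-1\Big)+\sum_v\Big(\frac{z'_v}{z_v}-1\Big)-\delta(X'-X)\le Y(k'-k).\tag{3.2}$$

Taking $x'=x^*$ and $k'=d^*$, and using (2.1), we obtain

$$Y(k-d^*)+\delta X\le WN+n+\delta X^*\le2WN.\tag{3.3}$$

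Let $\psi(d):=\min(d^2,|d|)$.

**LEMMA 3.1.** *Let $y=y^k$. Every $y'>0$, with slacks $s'_a$, satisfies*

$$\Phi_k(y')-\Phi_k(y)\ge\frac29\bigg(\sum_v\psi\Big(\frac{y'_v}{y_v}-1\Big)+W\sum_{a\in S,\ s_a\ge1.5W}\psi\Big(\frac{s'_a}{s_a}-1\Big)\bigg).$$

*If $y'=y^{k'}$ has sum $Y'$, the left-hand side is at most $(k-k')(Y'-Y)$.*

*Proof.* Since $(x,z)$ is feasible, $\mathcal L_k(x,z;y')=\Phi_k(y)$. The Lagrangian is separable over vertices and bundles, and we improve its parts one by one.

Let $a\in S$ have $s_a\ge1.5W$, so that $x_a=W/s_a\le2/3$. Put $d=s'_a/s_a-1$. For $|\epsilon|\le1/3$, place the amount $(1-\epsilon)x_a$ on an arc of $a$ with the least $r'_e$, and zero on its other arcs. This gains at least

$$W\ln(1-\epsilon)+\epsilon x_as'_a\ge W(\epsilon d-\epsilon^2).$$

With $\epsilon=\operatorname{sign}(d)\min(1,|d|)/3$, the gain is at least $\frac29W\psi(d)$. Replacing $z_v$ by $(1-\epsilon)z_v$ gives the vertex terms in the same way.

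For the second claim, note that

$$\Phi_k(y')=\Phi_{k'}(y')+(k-k')Y'\le\Phi_{k'}(y)+(k-k')Y'=\Phi_k(y)+(k-k')(Y'-Y).\qquad\square$$

The outdegrees always sum to $m$, so

$$k=\frac1n\Big(m+\sum_v1/y^k_v\Big).\tag{3.4}$$

Thus distinct values of $k$ have distinct potentials. By Lemma 3.1, $Y$ is strictly decreasing and continuous in $k$. Moreover, $Y\ge1/(k-d^*)$, and $Y\le n/(k-n)$ for $k>n$.

We can therefore parameterize the path by a *time* $\tau$. Let $\kappa(\tau)$ be the value of $k$ with $Y=n\delta e^\tau$, and write $y(\tau)$, $p_a(\tau)$ and so on for the corresponding quantities. We use $\tau\in[-H,H]$, where $H$ is the power of two in $[10\ln n,20\ln n)$. In this range, $\kappa$, all $y_v$ and all $p_a$ with $a\in S$ lie between $n^{-\mathcal O(1)}$ and $n^{\mathcal O(1)}$. At time $-H$, all potentials are below one, so $p_a(-H)\ge\delta/2$ for $a\in S$.

### 3.2 The Path Is Predictable

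Define

$$\lambda(\tau):=\delta e^{\max(\tau,0)},\qquad\Lambda:=2^{6D}.$$

We first show that a typical $p_a$ grows like $\lambda$ until it reaches its final value.

**LEMMA 3.2.** *For each $\tau\in[0,H]$, all but $\mathcal O(N/\log^2n)$ bundles $a\in S$ satisfy*

$$\frac1\Lambda\le\frac{p_a(\tau)}{\min(\lambda(\tau),p_a(H))}\le\Lambda.$$

*Proof.* We omit the argument $\tau$ and note that $Y=n\lambda$. Each exceptional set below contains $\mathcal O(2^DN/\sqrt\Lambda+B)\subseteq\mathcal O(N/\log^2n)$ sampled bundles.

*Upper bound.* At most $2n/\Lambda$ vertices have $y_v>\Lambda\lambda/2$. They are the heads of at most $2n^2/\Lambda$ bundles. We exclude these, using (2.2) and Lemma 2.4 for the $2^n$ possible sets of heads. Every other bundle has $p_a\le\delta+y_v\le\Lambda\lambda$ by (3.1).

Next, (3.2) with $x'=x(H)$, together with (3.3), gives $\sum_{a\in S}p_a/p_a(H)\le4N$. Hence $p_a\le\Lambda p_a(H)$ for all but $4N/\Lambda$ sampled bundles.

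*Lower bound.* By (3.3), Lemma 2.3 applies to $x=x(\tau)$ and $x^\circ=x^*$ with $\eta=2WN/(n\lambda)$. Let $x'$ and $\pi$ be its result. At most $n^2/\sqrt\Lambda$ bundles contain an arc with $|\pi(u)-\pi(v)|\le n/\sqrt\Lambda$. We exclude these, using Lemma 2.4 for the $n!$ possible orders.

The other sampled bundles satisfy $\sum|x'_a-x_a|\le2\sqrt\Lambda\,WN/\lambda$. So all but $4N/\sqrt\Lambda$ of them have

$$x_a\le x'_a+\Lambda W/(2\lambda).$$

Now apply (3.2) at time $H$ to $x'$ and $k'=d^*$. Since $\delta X'\le\delta X+\delta X^*\le3WN$, we obtain $\sum_{a\in S}x'_a/x_a(H)\le5N$. Thus $x'_a\le\Lambda W/(2p_a(H))$ for all but $10N/\Lambda$ sampled bundles. Together, the two estimates give $x_a\le\Lambda W/\min(\lambda,p_a(H))$. □

For $j\ge1$, divide $[-H,H]$ into $2^j$ *intervals of level $j$*, each of length $h_j:=2H/2^j$. For such an interval $I=[\tau,\tau']$ and $a\in S$, let

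$$w_a(I):=\ln\big(p_a(\tau')/p_a(\tau)\big).$$

We consider two predictions for this value.

- The *growing* prediction is $\ln(\lambda(\tau')/\lambda(\tau))$. It is admissible if $p_a(\tau)\ge\lambda(\tau)/(3\Lambda^2)$.
- The *constant* prediction is $0$. It is admissible if $p_a(\tau)\le3\lambda(\tau)/\Lambda^2$.

Let $\operatorname{dev}_a(I)$ be the largest absolute error of an admissible prediction, truncated at one.

**PROPOSITION 3.1.** *For every $j\ge1$,*

$$\sum_{I\text{ of level }j}\ \sum_{a\in S}\operatorname{dev}_a(I)^2=\mathcal O\big(ND\min(1,h_j)\big).$$

*Proof.* Write $h=h_j$. For $I=[\tau,\tau']$, let $w_v:=\ln(y_v(\tau')/y_v(\tau))$. Apply (3.2) at $\tau$ to the solution at $\tau'$, multiply by $e^h$, and add (3.2) with the two times exchanged. The right-hand sides cancel, and division by $e^h-1$ gives

$$W\sum_{a\in S}f(w_a)+\sum_vf(w_v)\le\delta\big(X(\tau')-X(\tau)\big),\qquad f(w):=\frac{e^{h-w}+e^w-e^h-1}{e^h-1}.\tag{3.5}$$

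We have $f(w)=f(h-w)$ and $f(w)\ge-1$. Using $e^w\ge1+w$, we also have

$$f(w)+w\ge\frac{e^{-w}-1+w}{1-e^{-h}}\ge\frac{\min(1,w^2)}{3\min(1,h)}.\tag{3.6}$$

Let $\theta_a$ be the least integer in $[0,H]$ with $\lambda(\theta_a)\ge p_a(H)$, or $H$ if there is none. Define a *reference prediction* by

$$\hat w_a(I):=\begin{cases}h&\text{if }I\subseteq[0,\theta_a],\\0&\text{if }I\subseteq[-H,0]\text{ or }I\subseteq[\theta_a,H].\end{cases}$$

This leaves out at most one interval per bundle, and only if $h>1$. The pairs left out contribute at most $N$ to the sum in the proposition.

Sum (3.5) over all intervals of level $j$. For each bundle, use (3.6) at $w$ if $\hat w=0$, use it at $h-w$ if $\hat w=h$, and use $f\ge-1$ on the interval left out. For the vertices, use $f(w)\ge-w$. The linear terms telescope, and (3.3) gives

$$\frac1{3\min(1,h)}\sum_{a,I}\min\big(1,(w_a-\hat w_a)^2\big)\le\sum_{a\in S}R_a+\mathcal O(N),$$

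where

$$R_a=\ln\frac{p_a(0)}{p_a(-H)}+\ln\frac{\lambda(\theta^-)\,p_a(0)}{\lambda(0)\,p_a(\theta^-)}+\ln\frac{p_a(H)}{p_a(\theta^+)}.$$

Here the integers $\theta^-\le\theta_a\le\theta^+$ are the interval endpoints nearest to $\theta_a$.

Suppose that $a$ satisfies Lemma 3.2 at all integers of $[0,H]$. Then $p_a(0)\le\Lambda\delta$. If $\theta^->0$, then $\lambda(\theta^-)<e\,p_a(H)$, so $p_a(\theta^-)\ge\lambda(\theta^-)/(e\Lambda)$. If $\theta^+<H$, then $p_a(\theta^+)\ge p_a(H)/\Lambda$. Hence $R_a\le\mathcal O(D)$. The other $\mathcal O(N/\log n)$ bundles have $R_a\le\mathcal O(\log n)$. This proves the bound for the reference predictions.

It remains to count the pairs $(a,I)$ with an admissible prediction different from $\hat w_a(I)$. This requires $I\subseteq[0,H]$. Suppose that $a$ satisfies Lemma 3.2 at the left endpoint $\tau$ of $I$.

- If $I\subseteq[0,\theta_a]$, then $p_a(\tau)\ge\lambda(\tau)/(e\Lambda)$, so the constant prediction is not admissible.
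- If $I\subseteq[\theta_a,H]$ and the growing prediction is admissible, then $\lambda(\tau)\le3\Lambda^3p_a(H)\le3\Lambda^3\lambda(\theta_a)$. Thus $\tau\le\theta_a+\mathcal O(D)$.

Including the exceptions of Lemma 3.2, there are $\mathcal O(N(1+D/h))$ such pairs. Each satisfies $\operatorname{dev}^2\le2\min(1,(w-\hat w)^2)+2\min(1,h^2)$, and the claim follows. □

## 4 Guarding the Bundles

### 4.1 Batches and Guards

The algorithm visits the times $-H,-H+1/K,\dots,H$. These are the endpoints of the intervals of level $J:=\log(2HK)$. At each time $\tau$, it knows a vector $\tilde y(\tau)$ of positive integers with $\|\tilde y(\tau)-y(\tau)\|_\infty\le2$. Section 5 shows how to obtain these vectors.

Let $\tilde s$ denote slacks under $\tilde y$, so that $|\tilde s-s|\le4$. We tabulate the maximum of $\tilde y$ over every tail set. Any $\tilde s(T,v)$ can then be evaluated in constant time. For all tail sets $T,T'$ and vertices $v,v'$,

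$$s(T,v)=s(T,v')-s(T',v')+s(T',v).\tag{4.1}$$

This identity lets a few pairs, called guards, control the slacks of most bundles.

*Inserting* a set of bundles at time $\tau_0$ creates a *batch*. Bundles with $\tilde s_a<2W$ become *loose*. The others are divided into *classes* according to the power of two $\sigma$ with $\sigma\le\tilde s_a<2\sigma$. The *scale* of a class at a time $\tau\ge\tau_0$ is

$$\sigma(\tau):=\begin{cases}\sigma\,\lambda(\tau)/\lambda(\tau_0)&\text{if }\sigma\ge\lambda(\tau_0)/\Lambda^2,\\\sigma&\text{otherwise.}\end{cases}$$

Draw fresh random orders of the vertices and of the tail sets. Call the first $\lceil n^{2/3}\rceil$ elements of each order *pivots*. Within each class, choose guards as follows.

- The *row guard* of $T$ is the sampled bundle $(T,v')$ of the class with the earliest $v'$, provided that $v'$ is a pivot.
- The *column guard* of $v$ is the sampled bundle $(T',v)$ of the class with the earliest $T'$, provided that $T'$ is a pivot.
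- If both exist, a bundle $(T,v)$ of the class is *attached* to them and to the *cross guard* $(T',v')$. Otherwise it becomes loose.

A cross guard need not be a bundle. Each guard is a record belonging to its class, and it persists if the bundle it names moves to another batch. A batch has $\tilde{\mathcal O}(n^{4/3})$ guards. The *relative slack* of a guard or an attached bundle is its value of $\tilde s/\sigma(\tau)$.

Let $L_g$ be the number of bundles attached to a guard $g$, and $L_g^S$ the number of sampled ones. *Dropping* $g$ deletes it and detaches these bundles from all their guards.

At time $-H$, we insert all bundles and perform Step 4 below. At a time $\tau\in(-H,H)$, let $I$ be the interval of smallest level $j$ that ends at $\tau$. Put $c_j:=1/(100j^2)$ and do the following.

1. Dissolve all batches created in the interior of $I$.
2. In the other batches, compare the relative slacks at the two ends of $I$. Drop each row or column guard for which they differ by more than $c_j$. Then drop each cross guard for which they differ by more than $3c_j$.
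3. Insert the loose bundles and the bundles detached in Steps 1 and 2 as a new batch.
4. While some guard has $L_g=0$ or $L_g>4WL_g^S$, drop it and make its bundles loose.

The batches behave like the digits of a binary counter. At most $j$ of them take part in Step 2, and at most $J+1$ exist at any time. After an update, the lifetime of an existing batch is a union of intervals of distinct levels, on each of which its guards were tested.

With arrays and doubly linked lists, an update takes $\tilde{\mathcal O}(n^{4/3})$ time plus constant time per inserted or detached bundle. The value $\sigma$ is found by table lookup.

### 4.2 Analysis

**LEMMA 4.1.** *After each update, every attached bundle, row guard and column guard has relative slack in $[0.9,2.1]$. Its true slack therefore lies in $[0.8\sigma(\tau),2.2\sigma(\tau)]$ and is at least $1.6W$.*

*Proof.* These relative slacks start in $[1,2)$. That of a row or column guard changes by at most $\sum_jc_j<0.02$, and that of a cross guard by at most three times as much. Apply (4.1) and $\sigma(\tau)\ge2W$. □

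**LEMMA 4.2.** *Let $\mu_b\ge0$, for $b\in S$, depend only on the orientation and the sample. For the batch created at a given time,*

$$\mathbb E\sum_a\big(\mu_{\operatorname{row}(a)}+\mu_{\operatorname{col}(a)}\big)\le2\sum_{b\in S}\mu_b,$$

*where $a$ ranges over the sampled bundles attached at its creation, and $\operatorname{row}(a),\operatorname{col}(a)$ are their row and column guards.*

*Proof.* Condition on everything before the orders are drawn. If a class has $q$ sampled bundles with tail set $T$, each becomes the row guard with probability at most $1/q$. It then serves at most $q$ sampled bundles. Columns are symmetric. □

**PROPOSITION 4.1.** *After each update, the expected number of loose bundles is $\mathcal O(M/K^2)$. All updates together take $\mathcal O(MD(\log\log n)^7)$ expected time.*

*Proof.* The vectors $\tilde y$, the chosen guards and the lists of dropped guards determine the entire history of every bundle, without further reference to $S$. These data take $\tilde{\mathcal O}(Kn^{4/3})\le B$ bits. So all sets of bundles that can be inserted, detached or made loose in a step belong to one family of size at most $2^B$, fixed before $S$ is drawn. By Lemma 2.4, it suffices to count sampled bundles and multiply by $2W$. The additive error of $4WB$ per set is negligible.

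A sampled bundle becomes loose for one of three reasons.

- If $\tilde s_a<2W$, then $x_a\ge1/3$ by (3.1). By (3.3), at most $3X\le6N/K^2$ sampled bundles are of this kind.
- A row with $q$ sampled bundles has no guard with probability at most $(1-n^{-1/3})^q$. It therefore contributes at most $n^{1/3}$ bundles in expectation. Similarly, a column contributes at most $n^{1.01-2/3}$. The total is at most $B$.
- The set $A$ detached in Step 4 has $|A|\ge4W|A\cap S|$. By Lemma 2.4, $|A\cap S|\le2B$.

Since $B\le N/K^2$, the first claim follows.

Now consider Step 2 for an interval $I$ of level $j$. Call $a\in S$ *bad* if $\operatorname{dev}_a(I)\ge c_j/5$. This depends only on the orientation and the sample.

Suppose that a sampled bundle, as a guard or as an attached bundle, changes its relative slack by more than $c_j$ on $I$. We claim that it is bad. By Lemma 4.1, $p_a=s_a\ge1.6W$ at the start of $I$, and the prediction followed by its scale is admissible. If $p_a\le W$ at the end of $I$, the prediction errs by at least $\ln1.6$. Otherwise $p_a=s_a$ at both ends. The ratio $p_a/\sigma(\cdot)$ then starts at most at $2.2$ and changes by at least $0.9c_j$, so the error is at least $\ln(1+0.4c_j)\ge c_j/5$.

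Thus every row or column guard dropped in Step 2 is bad. A sampled bundle detached through its cross guard is itself bad by (4.1), because its other two guards passed the test. By Lemma 4.2, the expected number of sampled bundles detached in Step 2 is at most $2j+1$ times the number of bad bundles. By Proposition 3.1, the total over level $j$ is $\mathcal O(j^5ND\min(1,h_j))$.

Each dissolution passes a bundle to an update of strictly smaller level. Hence a detachment in Step 2 causes at most $j$ insertions, and a loose bundle causes at most $J$. The expected number of insertions of sampled bundles is therefore

$$N+\mathcal O\Big(ND\sum_{j\ge1}j^6\min(1,2H/2^j)\Big)+\mathcal O\big(HK\cdot J\cdot N/K^2\big)=\mathcal O\big(ND(\log\log n)^7\big).\qquad\square$$

## 5 Faster Algorithms for Pseudoarboricity

### 5.1 Advancing Along the Path

Fix a time $\tau<H$ and the guards after its update. For a guard $g$, let $\beta_g:=\sigma(\tau)/20$, where $\sigma(\tau)$ is the scale of its class. The quantity

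$$Z(k):=\sum_gL_g\,\psi\Big(\frac{s_g(y^k)-\tilde s_g}{\beta_g}\Big)$$

measures how far $y^k$ displaces the guards. Put $R:=n^{23}$, so that $\kappa(-H)\le R/2$ and $Y(H)\le R/2$.

**LEMMA 5.1.** *Let $\varepsilon=n^{-c}$ for a constant $c$, and let $k\in[0,R]$. A deterministic procedure finds $y\in(0,R)^V$ with*

$$\Phi_k(y)\le\Phi_k(y^\circ)+\varepsilon\quad\text{for all }y^\circ\in[1/R,R/2]^V.$$

*If $k\ge\kappa(H)$ and $q$ bundles are loose, it takes $(M/K^2+q+Z(k))\,n^{o(1)}$ time. It leaves the batches unchanged.*

The procedure reads an attached, unsampled bundle only when one of its guards has moved substantially. The proof is in Appendix B.

**LEMMA 5.2.** *The vectors $\tilde y(\tau)$ can be computed one after another in $Mn^{o(1)}/K=o(m)$ expected time in total.*

*Proof.* We take $\tilde y(-H)$ to be the all-ones vector. Consider the step from $\tau$ to $\tau+1/K$, and let $\kappa'$, $y'$ and $Y'$ belong to the latter time. The value $Y'$ is known. Let $\varepsilon_1=n^{-c_1}$ and $\varepsilon=n^{-c}$, where $c_1$ is a large constant and $c$ is large compared with $c_1$.

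We keep an estimate $k^+$ with $\kappa(\tau+\frac1{2K})<k^+<\kappa(\tau-\frac1K)$. In the first step, we use $k^+=R$ instead. We search for $\kappa'$ by bisecting $[0,R]$ for $\mathcal O(\log n)$ rounds, with a time limit $b$ for each call of Lemma 5.1. A midpoint $k$ is treated as follows.

- If $k\ge k^+$, continue in the lower half. Otherwise call Lemma 5.1.
- If the call exceeds the time limit, continue in the upper half.
- If it returns $y$ with $|\sum_vy_v-Y'|\le\varepsilon_1$, stop.
- Otherwise continue in the upper half if $\sum_vy_v>Y'$, and in the lower half if not.

We repeat the search with $b=1,2,4,\dots$ until it stops.

*Correctness.* Every returned vector satisfies

$$0\le\Phi_{\kappa'}(y)-\Phi_{\kappa'}(y')\le(\kappa'-k)\Big(\sum_vy_v-Y'\Big)+\varepsilon.\tag{5.1}$$

On stopping, Lemma 3.1 gives $\|y-y'\|_\infty\le n^{\mathcal O(1)}\sqrt{\varepsilon_1}$, where the exponent does not depend on $c_1$. Rounding $y$ up yields the next $\tilde y$. Substituting $y$ into (3.4) yields the next $k^+$. This is accurate enough because, by Lemma 3.1, values of $\kappa$ at times $1/(2K)$ apart differ by at least $n^{-\mathcal O(1)}$.

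*Termination.* If the product in (5.1) is at most $\varepsilon$, Lemma 3.1 shows that the stopping condition holds. Hence every completed call either stops the search or selects the correct half.

Let $\mathcal K$ consist of those midpoints of the error-free bisection that lie in $[\kappa',\kappa(\tau-1/K)]$, or in $[\kappa',R]$ for the first step. This set has size $\mathcal O(\log n)$ and does not depend on the guards. Suppose that $b$ suffices for every $k\in\mathcal K$. Then all decisions are correct. Within $\mathcal O(\log n)$ rounds, a midpoint in $[\kappa',\kappa'+\varepsilon/(nR)]$ is evaluated, and the search stops there at the latest.

*Runtime.* By Lemma 5.1 and Proposition 4.1, the step takes expected time

$$\Big(M/K^2+\sum_{k\in\mathcal K}\mathbb E\,Z(k)\Big)n^{o(1)}.$$

In the first step, all potentials involved lie in $[0,1]$, so $Z(k)=\mathcal O(M/W^2)$.

For a later step, fix $k\in\mathcal K$. For $a\in S$, let $\mu_a:=\psi(s_a(y^k)/s_a(\tau)-1)$ if $s_a(\tau)\ge1.5W$, and $\mu_a:=0$ otherwise. Step 4 ensures that $L_g\le4WL_g^S$. Using Lemma 4.1, and (4.1) for the cross guards, we obtain

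$$Z(k)\le\mathcal O(W)\sum_{a\in S\text{ attached}}\big(\mu_a+\mu_{\operatorname{row}(a)}+\mu_{\operatorname{col}(a)}+W^{-2}\big).$$

Lemmas 4.2 and 3.1 now give

$$\mathbb E\,Z(k)=\mathcal O\Big(\frac JK\,Y(\tau)\big(\kappa(\tau-\tfrac1K)-\kappa(\tau+\tfrac1K)\big)+\frac NW\Big).$$

By (3.3), $0\le\kappa(\tau)-d^*\le2WN/Y(\tau)$. Summation by parts therefore shows that

$$\sum_\tau Y(\tau)\big(\kappa(\tau-\tfrac1K)-\kappa(\tau+\tfrac1K)\big)=\mathcal O(WNH)=\mathcal O(M\log n).$$

There are $\mathcal O(K\log n)$ steps, and the claim follows. □

### 5.2 Proof of the Main Theorem

*Proof (Theorem 1.2).* After the preprocessing, we follow the path to time $H$, where $Y\ge n^{11}$. By (2.2), Proposition 4.1 and Lemma 5.2, this takes expected time

$$\mathcal O\big(m+mD^2(\log\log n)^7/\log n\big).$$

Let $x$, $y$ and $\kappa$ belong to time $H$.

*A densest subgraph.* Since $y_vz_v=1$, we have

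$$d^*Y\le\kappa Y=n+\sum_{e=(u,v)}\big((1-x_e)y_u+x_ey_v\big).$$

Compare each summand with $\min(y_u,y_v)$. If $y_u>y_v$, the difference is at most $\delta$, because $x_e<1$ implies $r_e\ge0$. Otherwise it is at most $x_er_e\le x_ep_a$ for $e\in a$, and these terms sum to at most $WN$. Passing to $\tilde y$, we obtain

$$\sum_{uv\in E}\min(\tilde y_u,\tilde y_v)\ge d^*\sum_v\tilde y_v-n^3.$$

By the integrals in (1.1), some level set of $\tilde y$ has density greater than $d^*-1/n^2$. Distinct densities differ by at least $1/n^2$, so this set is a densest subgraph. We evaluate all level sets in $\mathcal O(m+n\log n)$ time and thereby learn $d^*$.

*An optimal orientation.* Let $E'$ consist of the arcs of all bundles that are sampled or have $\tilde s_a<2W$. It contains the support of $x$. As in Proposition 4.1, $|E'|=\mathcal O(tM/K^2)=\mathcal O(m/K^2)$.

The first inequality in (3.3) gives $\kappa<d^*+1/n$. For a nonempty $A\subseteq V$, let $\operatorname{out}(A)$ count the arcs of $E'$ leaving $A$. Then

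$$\sum_{v\in A}\ell_v-\operatorname{out}(A)\le\sum_{v\in A}\ell_v(x)\le\kappa|A|<\lceil d^*\rceil|A|+1.$$

The left-hand side is an integer, so it is at most $\lceil d^*\rceil|A|$.

This is the cut condition of the re-orientation network [1, 6] restricted to $E'$. In that network, arcs have unit capacity, each vertex supplies its outdegree in excess of $\lceil d^*\rceil$, and each vertex can absorb its shortfall. Hence an integral maximum flow routes all supplies. Reversing the arcs that it uses gives an optimal orientation. The algorithm of [10] finds such a flow in $(|E'|+n)^{1+o(1)}=o(m)$ time. Theorem 1.1 and the coloring in Section 1.1 give the partition.

*Las Vegas guarantee.* The accuracy of $\tilde y$ and the validity of both outputs hold for every orientation and sample. In particular, the trivial bounds $N,X^*\le m$ suffice in the two arguments above. The conclusions of Lemmas 2.2 and 2.4 hold with probability $1-o(1)$. By Markov's inequality, a run finishes within a constant multiple of the stated bound with probability at least $1/2$. We restart any run that exceeds this limit.

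This proves claim (III). Claims (I) and (II) follow by substitution. □

## 6 Conclusion and Outlook

We showed that pseudoarboricity and the densest subgraph can be computed exactly in linear expected time when $d^*\ge\sqrt m/2^{(\log m)^c}$ for a fixed $c<1/2$. The result is asymptotic. The constants are very large, and we have not implemented the algorithm.

One factor $D$ in the runtime comes from the compression, and the other from the deviation of the path. A linear bound for $d^*\ge m^{1/2-\epsilon}$ with fixed $\epsilon>0$ remains open, as does a deterministic version of claim (I).

## A Preprocessing

*Proof (Lemma 2.2).* Let $q:=\lceil n^{1/3}\rceil$. Put the edges in random order and cut the sequence into $q$ chunks of at most $\lceil m/q\rceil$ edges. Process each chunk with fresh counters $o_v=0$. Orient each edge away from an endpoint with the smaller counter, and increment that counter. This takes $\mathcal O(m+nq)=\mathcal O(m)$ time.

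Fix a chunk. Put $y_v:=(1+1/q)^{o_v}$ and $Y:=\sum_vy_v$. An edge $uv$ increases $Y$ by $\min(y_u,y_v)/q$. Conditioned on the earlier edges of this chunk alone, the next edge is uniform among at least $m(1-1/q)$ edges. By (1.1), the expected increase is at most $d^*Y/(m(q-1))$. At the end of the chunk, we therefore have

$$\mathbb E\,Y\le n\exp\big((1+\mathcal O(1/q))\,d^*/q^2\big).$$

By Markov's inequality, with probability at least $1-n^{-2}$ all counters are at most $(1+\mathcal O(1/q))d^*/q+\mathcal O(q\log n)$. Summing over the chunks bounds every outdegree by $d^*+\mathcal O(n/q+q^2\log n)$. □

## B Faster Algorithms for Pseudoarboricity

We use the following data structure.

**THEOREM B.1.** ([12, Definition 5.2 and Theorem 5.4], as restated in [13]) *Consider an undirected graph of size $n^{\mathcal O(1)}$ with edge weights $u\in[1/U_0,U_0]$ and node gradients $g\in[-U_0,U_0]$ that sum to zero, where $\log U_0=\log^{\mathcal O(1)}n$. Let node potentials and a threshold $\xi>0$ be given. For some $\alpha=n^{o(1)}$, a deterministic data structure maintains an implicit node set $C$, the value $g(C)\le0$, and a number $\hat u\ge u(\partial C)$ such that*

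$$\frac{g(C)}{\hat u}\le\frac1\alpha\min_A\frac{g(A)}{u(\partial A)}.$$

*It supports the following operations in amortized $n^{o(1)}$ time: inserting or deleting an edge, moving gradient between two nodes, querying a potential, and toggling. A toggle adds a given amount of at most $1/\hat u$ to all potentials in $C$. It reports a set of edges that includes every edge whose weighted potential difference has changed by at least $\xi$ since the edge was inserted or last reported. After $i$ toggles, at most $i\,n^{o(1)}/\xi$ edges have been reported.*

*Proof (Lemma 5.1).* We write $\Phi_k$ as a sum of functions of differences of variables, and minimize a smoothed version by toggling.

*The objective.* We have $W\ln x=\min_{p>0}\big(px-W+W\ln(W/p)\big)$. By the minimax theorem, up to an additive constant,

$$\Phi_k(y)=\sum_v\big((k-\ell_v)y_v-\ln y_v\big)+\sum_{a\notin S}\sum_{e\in a}\max(0,-r_e)+\sum_{a\in S}\min_{p>0}\Big(-W\ln p+\sum_{e\in a}\max(0,p-r_e)\Big).$$

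We drop this constant. The best $p$ lies in $[W/t,\max(W,s_a)]$.

Initially, the arcs of sampled and loose bundles are *visible*. We introduce three kinds of auxiliary variables.

- For every tail set $T$, a variable $y_T$ with $y_T>y_u$ for all $u\in T$.
- For every $a=(T,v)\in S$, a variable $y_a<y_v+\delta$, which encodes $p=\delta+y_v-y_a$. For an unsampled bundle, $y_a$ merely abbreviates $y_v+\delta$.
- For every visible arc $e=(u,v)\in a$, a variable $y_e$ with $y_e>y_u$ and $y_e>y_a$.

We also require $0<y_v<R$ and confine every auxiliary variable to $(-3R,3R)$. Define

$$F:=\sum_v\big((k-\ell_v)y_v-\ln y_v\big)-W\sum_{a=(T,v)\in S}\ln(\delta+y_v-y_a)+\sum_a\ \sum_{e\in a\text{ visible}}(y_e-y_a).$$

The infimum of $F$ over the auxiliary variables is at most $\Phi_k$. Conversely, $F\ge\Phi_k$ whenever all invisible arcs have $r_e\ge0$.

For $\nu>0$, we obtain $\Psi_\nu$ from $F$ by adding two kinds of nonnegative terms. A constraint with slack $\omega$ receives the *barrier* $\nu\,\omega^{-1/\ln n}$. A guard $g=(T,v)$ receives the *spring*

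$$\nu L_g\log^2n\,\Big(\sqrt{1+d_g^2/\beta_g^2}-1\Big),\qquad d_g:=\delta+y_v-y_T-\tilde s_g.$$

Introduce a root variable relative to which all values are measured. Then $\Psi_\nu$ is a linear function plus a sum of $Q$ convex terms $\phi_i(\omega_i)$, one for each constraint and spring. Each $\omega_i$ is a difference of two variables plus a constant. The logarithms in $F$ are included in the terms of their constraints. Initially, $Q=\tilde{\mathcal O}(M/K^2+q)$.

Put $u_i:=\sqrt{\phi_i''(\omega_i)/\nu}$ and $\zeta:=1/\log n$. Every constraint has $\omega_i\le7R$, and thus $u_i\omega_i=\Omega(1/\sqrt{\log n})$. A spring with $|d_g|\le2\beta_g$ has $u_i\beta_g=\Omega(\log n)$. In both cases, the following holds.

> (S) A change of $\omega_i$ by at most $\zeta/u_i$ stays in the domain of $\phi_i$ and changes $\phi_i''$ by a factor of at most two.

*One stage.* Fix $\nu$, and let $\eta:=\zeta/10$ and $\xi:=\eta/(20\alpha)$. We give Theorem B.1 one node per variable, one edge of weight $u_i$ per term, and the gradient of $\Psi_\nu/\nu$. The weight and the gradient contribution of a term are those of its last *refresh*. A term is refreshed at the start of the stage, when it is created, and whenever it is reported.

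While $g(C)/\hat u\le-\eta/\alpha$, we toggle by $\xi/\hat u$. During a toggle, each $\omega_i$ stays within $2\xi/u_i$ of its last refreshed value. By (S), its stored derivative errs by at most $4\xi u_i$. Hence the toggle decreases $\Psi_\nu/\nu$ by at least

$$\xi(\eta/\alpha-4\xi)=n^{-o(1)}.$$

If a refresh finds a spring with $|d_g|\ge\beta_g$, we delete the spring and make all arcs of the bundles attached to $g$ visible. Each new variable $y_e$ is placed $\min(\nu,1)$ above its lower bound. Its node is taken from a pool of isolated nodes and given an additive offset. The data structure and the pool are rebuilt whenever $Q$ has doubled.

The deletion lowers $\Psi_\nu$ by at least $0.4\,\nu L_g\log^2n$. It creates $\mathcal O(tL_g)$ terms, and the new variables and terms add $\mathcal O(\nu tL_g)$, since we keep $\nu\ge n^{-\mathcal O(1)}$. As $t\le\log n$, the value of $\Psi_\nu$ decreases, and only $\mathcal O(1/\log n)$ terms are created per decrease by $\nu$.

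Every existing spring satisfies $|d_g|\le2\beta_g$ at all times. The bundle $(T,v)$ of an invisible arc still has its three springs. By (4.1) and Lemma 4.1,

$$\delta+y_v-y_T\ge0.9\sigma(\tau)-6\sigma(\tau)/20>0.$$

Thus all invisible arcs have $r_e>0$, and $\Psi_\nu\ge\Phi_k$ holds throughout.

*The end of a stage.* When toggling stops, every node set $A$ has $g(A)\ge-\eta\,u(\partial A)$. Consider a move to any other feasible point, and let $\chi_i:=u_i|\Delta\omega_i|$. Decompose the move into level sets and account for the stored derivatives. This shows that the first-order change of $\Psi_\nu/\nu$ is at least $-\frac\zeta8\sum_i\chi_i$.

By (S) and convexity, $\phi_i/\nu$ exceeds its tangent by at least $\frac14\chi_i\min(\chi_i,\zeta/2)$. Each term therefore contributes at least $-1$ to the total change. So the current point minimizes $\Psi_\nu$ up to an error of $\nu Q$.

Let $y^\circ\in[1/R,R/2]^V$. Extend it by the best values $y_a$, and place $y_T$ and $y_e$ at distance $\min(\nu,1)$ above their lower bounds. Every barrier is then $\mathcal O(\nu)$. At the end of the stage, we thus have

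$$\Phi_k(y)\le\Psi_\nu(y)\le\Phi_k(y^\circ)+\mathcal O\big(\nu(Q+Z^\circ)\big),\tag{B.1}$$

where

$$Z^\circ:=\log^2n\,\bigg(\frac M{W^2}+\sum_gL_g\,\psi\Big(\frac{s_g(y^\circ)-\tilde s_g}{\beta_g}\Big)\bigg)\le n^{\mathcal O(1)}.$$

*All stages.* Start with $y_v=\tilde y_v$, with $y_a=y_v$ for $a=(T,v)\in S$, and with the other variables one above their lower bounds. For a sufficiently large $\nu=n^{\mathcal O(1)}$, this point satisfies (B.1). We repeatedly halve $\nu$, which does not increase $\Psi_\nu$, and run a stage. After $\mathcal O(\log n)$ stages, the error in (B.1) is at most $\varepsilon$ for all $y^\circ$.

If $k\ge\kappa(H)$, take $y^\circ=y^k$, which minimizes $\Phi_k$. Then $\Psi_\nu$ never falls below $\Phi_k(y^\circ)$. By (B.1), a stage decreases $\Psi_\nu$ by $\mathcal O(\nu(Q+Z^\circ))$, where $Q$ is taken at its start. The stage therefore takes $(Q+Z^\circ)n^{o(1)}$ time and multiplies $Q+Z^\circ$ by $1+\mathcal O(1/\log n)$. Over all stages, $Q+Z^\circ$ grows by a constant factor. This gives the claimed runtime.

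Finally, every barrier stays below $n^{\mathcal O(1)}$, so every constraint has slack at least $2^{-\mathcal O(\log^2n)}$. Hence the weights and gradients lie in the range required by Theorem B.1. Numbers of polylogarithmic length keep the rounding errors within the margins above, and their cost is absorbed in the factor $n^{o(1)}$. □
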